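# ON MINIMAX VARIABLE SELECTION WITH ORTHOGONAL REGRESSORS

Claude

*Autonomous unpublished manuscript*

Kabaila (2002, *Econometric Theory* 18, 913–925) shows that the pointwise efficiency of AIC does not make it better than BIC at every data-generating mechanism. He asks whether this changes when the approximation error of the largest model diverges. On that class of mechanisms we compare all selection rules. We assume normal errors, $o(n)$ orthogonal regressors, and a family of models closed under intersection. We show that the minimax ratio of risk to the risk of the best model is asymptotic to an explicit functional of pure noise, provided that this functional diverges or each model has subexponentially many submodels. A penalized criterion attains this ratio. Without that proviso, we show that a uniformly best rule exists if and only if the models branch at an exponential rate of at most $(1-\log 2)/2$ per added regressor. Below this rate AIC is such a rule. Closure under intersection cannot be omitted: we construct a family that has a uniformly best rule, although no information criterion is one.

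## 1. INTRODUCTION

Kabaila (2002) examines the efficiency property that Shibata (1981) established for AIC. That property concerns one data-generating mechanism at a time. For nested trigonometric regressions, and every large data length, Kabaila finds a mechanism at which BIC never has larger loss than AIC and quite often has much smaller loss. He asks whether AIC regains its advantage on the mechanisms for which the approximation error of the largest model diverges. He also notes that his analysis covers only two criteria and a nested family.

Behind this lies a broader question. Given a family of models, which of all selection rules is best in a uniform comparison, and how good is it? We study this question on the class of mechanisms that Kabaila proposes. Like him, we assume normal errors and $o(n)$ orthogonal regressors. There are three results.

1. For a family closed under intersection, Theorem 3.1 gives the exact asymptotic minimax ratio of risk to the risk of the best model, and a criterion attaining it. It needs one condition, which holds if the formula for the ratio diverges or if each model has subexponentially many submodels.
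2. For every family closed under intersection, Theorem 4.1 gives a counting condition that is necessary and sufficient for a uniformly best rule to exist. AIC is then such a rule, with its penalty enlarged by a factor $1+o(1)$ in the boundary case.
3. Theorem 5.1 gives a family, not closed under intersection, for which a uniformly best rule exists but no information criterion is uniformly best.

The classical efficiency theorems (Shibata, 1981; Li, 1987) require, roughly, that the number of models with risk of order $L$ be $e^{o(L)}$. The same is true of the finite-sample bounds of Tibshirani and Rosset (2019) and Cauchois, Ali, and Duchi (2021), if they are to give leading constant one. For nested models with known variance, uniform efficiency follows from Kneip (1994). For richer families, Birgé and Massart (2007) and Baraud, Giraud, and Huet (2009) give risk bounds up to multiplicative constants and identify penalties that are too small. The exact minimax ratio is known for all-subsets selection (Donoho and Johnstone, 1994; Foster and George, 1994), and related constants occur in block thresholding (Cai, 1999). We know of no earlier exact result for general families closed under intersection.

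Several ideas in the proofs come from elsewhere. Our penalty is in the spirit of the risk hull of Cavalier and Golubev (2006). Appendix A uses planting and a second moment, as do Mossel, Niles-Weed, Sun, and Zadik (2022). Appendix B uses a mean-field approximation of the kind developed by Chatterjee and Dembo (2016), and the identity of Guo, Shamai, and Verdú (2005). Zadik (2026) uses that identity to relate Gaussian maxima to Bayes risks up to universal constants.

## 2. THE DATA-GENERATING MECHANISMS AND THE FAMILIES OF MODELS

Suppose that $Y\sim N(f,\sigma^2I_n)$ and that there are $K_n$ orthogonal regressors. After a rotation we observe

$$Z_i=\mu_i+\sigma\varepsilon_i\qquad(i=1,\ldots,n),$$

where the $\varepsilon_i$ are independent $N(0,1)$ and the first $K_n$ coordinates correspond to the regressors. A model is a set $m\subset\{1,\ldots,K_n\}$, and $\mathcal M_n$ is the family of models fitted. Write $x_F=(x_i)_{i\in F}$. The squared bias, loss, risk, and residual sum of squares of $m$ are

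$$\theta(m)=\sum_{i\notin m}\mu_i^2,\quad d(m)=\theta(m)+\sigma^2\|\varepsilon_m\|^2,\quad L(m)=\theta(m)+\sigma^2|m|,\quad RSS(m)=\sum_{i\notin m}Z_i^2 .$$

Let $m^*$ minimize $L$ over $\mathcal M_n$, and put $L^*=L(m^*)$. AIC minimizes $n\log RSS(m)+2|m|$, and BIC has $\log n$ in place of 2. Define $\hat\sigma^2=(n-K_n)^{-1}\sum_{i>K_n}Z_i^2$. A rule is any choice of a member of $\mathcal M_n$ based on the data, possibly randomized.

The class proposed by Kabaila, in uniform form, is

$$\mathcal C_n=\Big\{(\mu,\sigma):\sum_{i>K_n}\mu_i^2\ge r_n\sigma^2\Big\}.$$

**Assumption A.** $r_n\to\infty$ and $r_n\le K_n=o(n)$.

**Assumption B.** If $m,m'\in\mathcal M_n$ then $m\cap m'\in\mathcal M_n$.

The sequence $r_n$ may diverge arbitrarily slowly. Assumption B holds for nested families, for all subsets of at most a given size, and for unions of groups. It also holds for any family defined by requiring that certain regressors be included whenever certain others are.

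Our lower bounds use only means supported on the first $K_n+1$ coordinates. In Kabaila's trigonometric regression, every such mean is obtained by adjusting finitely many coefficients of any admissible $\beta$. All our results therefore apply to his mechanisms.

The rules that we construct are scale invariant, and the lower bounds allow $\sigma$ to be known. We therefore take $\sigma=1$ in all proofs. Order symbols are uniform over $\mathcal C_n$ and over the models involved. The letters $a$ and $m$ denote members of $\mathcal M_n$. Finally, put

$$s(m)=r_n+|m|,\qquad \xi(F)=\sum_{i\in F}(\varepsilon_i^2-1),\qquad I(t)=\tfrac12\{t-\log(1+t)\}.$$

We use Gaussian concentration for Lipschitz functions and the Chernoff bounds, valid for $y\ge0$,

$$\begin{aligned}P\{\chi_k^2\ge(1+t)k+y\}&\le e^{-kI(t)-I'(t)y}&&(t>0),\\ P\{\chi_k^2\le(1+t)k-y\}&\le e^{-kI(t)-|I'(t)|y}&&(-1<t<0).\end{aligned}\tag{1}$$

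## 3. A UNIFORM COMPARISON OF ALL SELECTION RULES

The worst-case form of Shibata's measure of efficiency is

$$\mathcal R_n(\hat m)=\sup_{\mathcal C_n}\frac{E\,d(\hat m)}{L^*}.$$

For $a$ and $k\ge 0$ such that some model adds exactly $k$ regressors to $a$, define

$$W(a,k)=E\max\{\|\varepsilon_{m\setminus a}\|^2:m\supset a,\ |m\setminus a|=k\}.$$

This is the expected amount of pure noise absorbed by the best such enlargement. Put

$$\rho_n=\max_{a,k}\frac{s(a)+W(a,k)-k}{s(a)+k}.\tag{2}$$

Taking $k=0$ shows that $\rho_n\ge1$. Let $\nu(m)$ be the number of members of $\mathcal M_n$ contained in $m$.

**Assumption C.** $\max_m\{\log\nu(m)\}/s(m)=o(\rho_n)$.

Because $\nu(m)\le2^{|m|}$, this holds whenever $\rho_n\to\infty$. It places no bound on the total number of models.

For $0<\delta<1$ define

$$h(a)=E\min_{m\supset a}\{(1+\delta)\rho_ns(m)-\xi(m\setminus a)\},\qquad g(a)=(1+\delta)h(a)+2\delta\rho_ns(a).\tag{3}$$

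These quantities do not depend on the mechanism. Let $\hat m_\delta$ minimize

$$RSS(m)+\hat\sigma^2\{|m|+g(m)\}.$$

The main result of the paper is the following.

**THEOREM 3.1.** *Suppose Assumptions A, B, and C hold. Then*

$$\inf_{\hat m}\mathcal R_n(\hat m)=\{1+o(1)\}\rho_n ,$$

*and $\mathcal R_n(\hat m_{\delta_n})=\{1+o(1)\}\rho_n$ for some sequence $\delta_n\to0$. The lower bound holds even if $\sigma$ is known and every estimator with values in the span of the regressors is allowed.*

**Proof.** Let $a$ and $k$ attain the maximum in (2), and put $u=s(a)+k$ and $w=\rho_nu$. Let $\mathcal F$ consist of the sets $m\setminus a$ of size $k$ with $m\supset a$. Then $W(a,k)\le2w$. By Assumptions B and C, each member of $\mathcal F$ has $e^{o(w)}$ distinct intersections with members of $\mathcal F$.

Lemma B.1 therefore supplies a prior, on vectors supported by members of $\mathcal F$, with Bayes risk at least $W(a,k)-k-o(w)$. Add independent $N(0,t)$ coordinates on $a$, and set $\mu_{K_n+1}=r_n^{1/2}$. Every resulting mechanism lies in $\mathcal C_n$ and has $L^*\le u$. Letting $t\to\infty$, we see that the maximum risk of any estimator in the span, over these mechanisms, is at least

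$$r_n+|a|+W(a,k)-k-o(w)=\{1-o(1)\}\rho_nu .$$

This proves the lower bound.

For the upper bound fix $\delta$. By Lemma D.1, the function $g$ satisfies the conditions of Lemma C.1 with $\rho=\rho_n$ and $\lambda=(1+5\delta)\rho_n$. Hence $\mathcal R_n(\hat m_\delta)\le\{1+5\delta+o(1)\}\rho_n$. A diagonal argument gives $\delta_n$. ■

Three cases of (2) follow from the standard asymptotics of the largest chi-squared order statistics.

- For a nested family, $W(a,k)=k$ and $\rho_n=1$.
- For all subsets, with $K_n/r_n\to\infty$, we have $\rho_n\sim2\log(K_n/r_n)$. For slowly growing $r_n$ this is the risk inflation of Foster and George (1994).
- For all unions of $G_n$ disjoint groups of size $b_n\ge r_n$, with $(\log G_n)/b_n\to I(t)$ for some $t>0$, we have $\rho_n\to\max(1,t)$.

## 4. THE FAMILIES FOR WHICH AIC IS BEST

Call $\hat m$ *uniformly best* if $d(\hat m)/\min_md(m)\to1$ in probability, uniformly over $\mathcal C_n$. For such a rule, Kabaila's ratio $d(\hat m)/d(\tilde m)$ is at most $1+o_p(1)$ for every competitor $\tilde m$.

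Let $M(a,k)$ be the number of models that add exactly $k$ regressors to $a$. The *branching exponent* $\kappa\in[0,\infty]$ is the infimum of the numbers $\kappa'\ge 0$ for which

$$\log M(a,k)\le\kappa'k+o(s(a))\qquad\text{uniformly in }a\text{ and }k.\tag{4}$$

Its critical value is $I(1)=(1-\log2)/2$. This corresponds to a factor of $(e/2)^{1/2}\approx1.166$ in the number of models per added regressor.

**THEOREM 4.1.** *Suppose Assumptions A and B hold.*

*(a) If $\kappa<I(1)$ then AIC is uniformly best.*

*(b) If $\kappa=I(1)$ then AIC with 2 replaced by a suitable sequence $2+o(1)$ is uniformly best.*

*(c) If $\kappa>I(1)$ then no rule is uniformly best, even if $\sigma$ is known. For each rule there is a $\delta>0$ such that*

$$\limsup_n\ \sup_{\mathcal C_n}P\{d(\hat m)>(1+\delta)d(m^*)\}>0.$$

**Proof.** Fix $t\ge1$ with $\kappa<I(t)$, and let $\hat m$ minimize $n\log RSS(m)+(1+t)|m|$. Because $\log x\le x-1$, it also minimizes $RSS(m)+S\{|m|+ts(m)\}$, where $S=RSS(\hat m)/n$.

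We apply Lemma C.1 with $\rho=1$, $\lambda=t$, and $g=ts$. The condition on $\nu$ is proved in Lemma E.1. Condition (C.3) holds because

$$(1-K_n/n)\hat\sigma^2\le S\le e^{(1+t)K_n/n}RSS(m^*)/n .$$

To check (C.2), choose $0<t'<t$ with $\kappa<I(t')$. By (1) and (4), outside an event of probability at most $e^{-cu}$,

$$\xi(m\setminus a)\le t'|m\setminus a|+\eta u/2\qquad\text{for all }m\supset a .$$

This gives (C.2) for any $\delta\in(0,1)$ with $t'+\delta(2+t')\le t$.

Thus $d(\hat m)\le\{t+o_p(1)\}L^*$. By Lemma E.1, $\min_md(m)\ge\{1-o_p(1)\}L^*$. Taking $t=1$ proves (a), and letting $t\downarrow1$ slowly proves (b). Part (c) follows from Lemma F.1, since $d(m^*)/L^*\to1$ in probability. ■

Kabaila's nested family has $\kappa=0$. Hence the ratio of the loss of AIC to that of BIC is at most $1+o_p(1)$, uniformly over $\mathcal C_n$.

Now take $\mu_i^2=3$ for $i\le K_n$ and $\sum_{i>K_n}\mu_i^2=r_n$. BIC then selects $O_p(K_n/\log n)$ regressors and has loss $3K_n+r_n+o_p(K_n)$. AIC has loss $K_n+r_n+o_p(K_n)$. So his question has an affirmative answer when losses are compared to first order.

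## 5. A FAMILY FOR WHICH THE BEST RULE IS NOT AN INFORMATION CRITERION

Say that a rule is of *criterion type* if there is a nonrandom function $p_n$ on $\mathcal M_n$ with the following property. The rule never selects $m$ when another model of the same size has smaller $RSS$ and no larger $p_n$.

This includes the minimizers of $n\log RSS+p_n$ and of $RSS+Sp_n$, for any penalty $p_n$ and any data-dependent $S\ge0$. It also includes every rule that takes the best-fitting model of a size chosen from the data.

**THEOREM 5.1.** *Suppose Assumption A holds and $r_n=o(\log K_n)$. Fix an integer $B\ge9$. There are families $\mathcal M_n$, a rule $\hat m$ that does not use $\sigma$, and a $\delta>0$ with the following properties.*

*(a) The rule $\hat m$ is uniformly best.*

*(b) For every rule $\tilde m$ of criterion type, there are mechanisms in $\mathcal C_n$ at which $P\{d(\tilde m)/d(\hat m)>1+\delta\}\to1$.*

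*(c) If $\tilde m$ is AIC, then (b) holds with $B$ in place of $1+\delta$.*

**Proof.** Choose integers $q=q_n$ with $r_n=o(q)$ and $q=o(\log K_n)$. Put $b=(B+1)q$ and $y=1-q/b\in[0.9,1)$.

The model $m_0$ consists of $2q$ regressors, arranged in pairs. To each of the $2^q$ ways of keeping one regressor from each pair, attach

$$\lfloor2^{-q}\exp\{bI(y)-q/2000\}\rfloor$$

blocks of $b$ further regressors, all blocks being disjoint. This number tends to infinity, because $10I(0.9)>1.29$. Each block $F$, with its $q$ kept regressors, forms a *large* model. The family consists of $m_0$ and the large models. It uses $e^{O(q)}\le K_n$ regressors.

We first record two facts about the noise. Since $I'\le1/4$ on $[0,1]$ and $I(-0.7)>I(1)$, (1) shows that with probability tending to one

$$3q\le\|\varepsilon_F\|^2\le2b-q-q/1000\qquad\text{for every block }F.\tag{5}$$

Second, with probability tending to one some large model, other than any one specified in advance, satisfies

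$$\|\varepsilon_m\|^2-\|\varepsilon_{m_0}\|^2\ge2(b-q)+q/160.\tag{6}$$

To prove (6), condition on $\varepsilon_{m_0}$. In each pair, independently, drop the regressor with the smaller $\varepsilon_i^2$ with probability $1/2+1/80$, and otherwise drop the other. Since $E|\varepsilon_1^2-\varepsilon_2^2|=4/\pi>1$, the dropped squares sum to at most $q-q/80$ with probability tending to one. A typical outcome of these $q$ choices has probability at most $2^{-q}e^{q/1600}$. Hence at least $2^{q-1}e^{-q/1600}$ outcomes have so small a sum.

By Cramér's theorem and the bound $I'\ge1/5$ on $[2/3,1]$, each attached block has $\|\varepsilon_F\|^2\ge2b-q-q/160$ with probability at least $\exp\{-bI(y)+q/800-o(q)\}$. The blocks are independent and $1/800>1/1600+1/2000$. This proves (6).

(a) The rule discards each large model whose block has $\|Z_F\|^2\le(2b-q)\hat\sigma^2$. It then minimizes $RSS(m)+2\hat\sigma^2|m|$ over the models that remain.

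Call a large model *light* if $\|\mu_F\|^2\le\gamma q$, where $\gamma>0$ is a sufficiently small constant. By (5), with probability tending to one every light model is discarded and satisfies

$$d(m)-d(m_0)\ge3q-\gamma q-\|\varepsilon_{m_0}\|^2>0.\tag{7}$$

The other models include $m^*$. There are at most $2+L^*/(\gamma q)$ of them, because $m^*$ contains at most one block. Also $L^*\ge2q$ and $q|\hat\sigma^2-1|=o_p(L^*)$. A union bound shows that, uniformly over these models, both $d(m)$ and $RSS(m)-\|\varepsilon\|^2+2\hat\sigma^2|m|$ equal $\{1+o_p(1)\}L(m)$.

It remains to show that some undiscarded model has risk $\{1+o_p(1)\}L^*$. If $m^*$ is discarded, its block satisfies $b+\|\mu_F\|^2\le\{1+o_p(1)\}(2b-q)\hat\sigma^2$. Then

$$L(m_0)-L^*\le\|\mu_F\|^2-(b-q)\le o_p(L^*),$$

and $m_0$ is never discarded.

(b) Let $m_1$ be a large model with the greatest $p_n$, and let $F$ be its block. Take $\|\mu_F\|^2=b-q+q/320$, $\mu_{K_n+1}^2=r_n$, and all other $\mu_i=0$. Then

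$$RSS(m_0)-RSS(m_1)=2(b-q)+q/320+o_p(q).$$

By (6), with probability tending to one another large model fits better, so that $\tilde m\ne m_1$. By (7), $d(\tilde m)\ge d(m_0)=q+b+q/320+o_p(q)$. On the other hand $d(m_1)=q+b+o_p(q)$. Now apply (a).

(c) Take the same mechanism but with $\mu_F=0$. By (6), with probability tending to one AIC selects the best-fitting large model, whose loss is at least $2b-o_p(q)$. Here $L^*=2q+r_n$, and (a) applies again. ■

## 6. DISCUSSION

Under Assumptions A–C, a calculation with pure noise determines the best uniform performance of all rules. The reason is Lemma A.1. Noise that a search would select can be inserted into fresh noise almost undetectably, so a real signal of the same shape cannot be found by any method. Under Assumptions A and B, apart from the boundary case, AIC fails to be uniformly best only where every rule fails.

In Section 5, a model can also gain by dropping regressors whose noise is unusually small. No signal imitates that effect, so a rule that disregards it can do better than any criterion.

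We have not found the exact minimax ratio when $\rho_n$ is bounded and some model has exponentially many submodels. All-subsets selection with $r_n$ of order $K_n$ is an example. Nonorthogonal regressors and nonnormal errors are also not covered.

## APPENDIX A

Let $\Gamma$ denote the standard normal law in the relevant dimension. Say that a family $\mathcal F$ of sets has *at most $e^v$ traces* if, for each $F\in\mathcal F$, there are at most $e^v$ distinct sets $F\cap F'$ with $F'\in\mathcal F$.

**LEMMA A.1.** *Suppose $\mathcal F$ has at most $e^v$ traces. Let $\varepsilon\sim\Gamma$ and $U\in\mathcal F$ have any joint distribution. Let $Q$ be the law of the vector that equals $\varepsilon$ on $U$ and independent standard normal noise elsewhere. Then $\int(dQ/d\Gamma)^2d\Gamma\le e^v$.*

**Proof.** We have $dQ/d\Gamma=\sum_F\psi_F$, where $\psi_F(x)=P(U=F\mid\varepsilon_F=x_F)$. Under $\Gamma$,

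$$E(\psi_{F'}\mid x_F)=P(U=F'\mid\varepsilon_{F\cap F'}=x_{F\cap F'}).$$

The sum of these terms over all $F'$ with a given value of $F\cap F'$ is at most one. Hence $\sum_{F'}\int\psi_F\psi_{F'}\,d\Gamma\le e^vP(U=F)$. Now sum over $F$. ■

## APPENDIX B

Here we construct the prior used in Theorem 3.1. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence.

**LEMMA B.1.** *Let $\mathcal F$ be a family of sets of size $k$ with at most $e^v$ traces, and put $W=E\max_F\|\varepsilon_F\|^2$. Suppose that, along a sequence of such families, $W\le2w$ and $v=o(w)$. Then there are priors on vectors supported by members of $\mathcal F$ whose Bayes risk, for estimating $\mu$ from one $N(\mu,I)$ observation, is at least $W-k-o(w)$.*

**Proof.** Note that $k\le W$. Fix $0<\delta\le1/4$. Below, $C$ denotes absolute constants.

*Step 1: a smoothed maximizer.* Given $\varepsilon$, draw $U=F$ with probability $p_F(\varepsilon)$ proportional to $\exp(\|\varepsilon_F\|^2/\delta)$. If $H$ is the entropy of these probabilities, then

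$$E(\|\varepsilon_U\|^2\mid\varepsilon)\ge\max_F\|\varepsilon_F\|^2-\delta H.$$

Put $\pi_i=P(i\in U\mid\varepsilon)$. Subadditivity of entropy gives $H\le2\sum_i\pi_i^{1/2}$.

Unless $\pi_i$ is identically 0 or 1, it equals $[1+\exp\{(t-\varepsilon_i^2)/\delta\}]^{-1}$, where $t$ depends only on the other coordinates. For $x\ge0$ we have $P(\chi_1^2\ge t-x)\le Ce^xP(\chi_1^2\ge t)$. Conditionally on $t$, therefore,

$$E\pi_i^{1/2}\le E\min\{1,e^{2(\varepsilon_i^2-t)}\}=\int_0^\infty2e^{-2x}P(\chi_1^2\ge t-x)\,dx\le CP(\chi_1^2\ge t)\le CE\pi_i .$$

Since $\sum_i\pi_i=k$, we obtain

$$E\|\varepsilon_U\|^2\ge W-C\delta k.\tag{B.1}$$

*Step 2: the large coordinates.* Reveal $U$ and all coordinates of $\varepsilon$ outside $U$. While some unrevealed coordinate has conditional second moment above $\delta^{-3}$, reveal the first such coordinate. Let $A$ and $B$ be the revealed and unrevealed parts of $U$ at the end, and let $\mathcal G$ be the information revealed. Then

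$$E|A|\le\delta^3E\|\varepsilon_A\|^2\le\delta^3W.\tag{B.2}$$

Given $\mathcal G$, the law $\Pi$ of $\varepsilon_B$ has density proportional to $p_U$ with respect to $\Gamma$. This density is nondecreasing in each $\varepsilon_i^2$, $i\in B$. Hence $E(\varepsilon_i^2\mid\mathcal G)=1+\tau_i$, where $1\le1+\tau_i\le\delta^{-3}$.

*Step 3: the other coordinates are nearly normal.* Condition on $\mathcal G$, and let $\Pi'$ be the product of the laws $N(0,1+\tau_i)$, $i\in B$. Regard $\phi=\log p_U$ as a function of $(\varepsilon_i^2)_{i\in B}$. It is concave. Among laws with the given second moments, $\Pi'$ is closest to $\Gamma$ in divergence. Thus

$$\log\int e^\phi d\Gamma=E_\Pi\phi-D(\Pi\|\Gamma)\le\phi(1+\tau)-D(\Pi'\|\Gamma).$$

It follows that

$$\begin{aligned}D(\Pi'\|\Pi)&\le\phi(1+\tau)-E_{\Pi'}\phi\le\delta^{-1}E_{\Pi'}\max_F\sum_{i\in B\cap F}(\varepsilon_i^2-1-\tau_i)\\&\le2\delta^{-4}\{(kv)^{1/2}+v\}=o(w).\end{aligned}\tag{B.3}$$

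The maximum is over at most $e^v$ distinct sums. Each is sub-gamma with variance factor $V=2k\delta^{-6}$ and scale $c=2\delta^{-3}$. We have used the bound $(2Vv)^{1/2}+cv$ on the expectation of such a maximum (Boucheron, Lugosi, and Massart, 2013, Corollary 2.6).

*Step 4: the prior.* Given $\mathcal G$, set $\mu_A=(1-\delta)^{1/2}\varepsilon_A$. Draw independent $\mu_i\sim N(0,(1-\delta)\tau_i)$ for $i\in B$, and set $\mu=0$ outside $U$. By (B.1),

$$E\|\mu\|^2\ge(1-\delta)(E\|\varepsilon_U\|^2-k)\ge W-k-C\delta w.\tag{B.4}$$

Let $\zeta\sim\Gamma$ be independent of everything else, and let $Q'$ be the law of $\mu+\zeta$. Let $Q$ be the law in Lemma A.1, formed from $U$ and the standard normal vector $(1-\delta)^{1/2}\varepsilon+\delta^{1/2}\zeta$.

Compare the two constructions given $\mathcal G$. They agree outside $U$. On $A$ they are normal with equal means and with variances 1 and $\delta$. On $B$ they are the images of $\Pi'$ and $\Pi$ under the same Markov kernel. By (B.2) and (B.3),

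$$D(Q'\|Q)\le E|A|/(2\delta)+o(w)\le\delta^2w+o(w).$$

The variational inequality $E_{Q'}X\le D(Q'\|Q)+\log E_Qe^X$, with $X=\log(dQ/d\Gamma)$, and Lemma A.1 now give

$$D(Q'\|\Gamma)\le2D(Q'\|Q)+v\le2\delta^2w+o(w).$$

The identity of Guo et al. (2005) can be written, for any $\mu$ with finite second moment, as

$$D(Q'\|\Gamma)=\tfrac12\int_0^1E\|E(\mu\mid t^{1/2}\mu+\zeta)\|^2dt .$$

The integrand is nondecreasing, so at $t=1-\delta$ it is at most $4\delta w+o(w)$. By (B.4), the law of $(1-\delta)^{1/2}\mu$ has Bayes risk at least $W-k-C\delta w-o(w)$. Let $\delta\to0$ slowly. ■

## APPENDIX C

Let $\rho\ge1$ be a given sequence. Consider an event indexed by $n$, $a\in\mathcal M_n$, $u\ge s(a)$, and $\eta>0$. Call it *likely* if for each $\eta$ there is a $c>0$ such that, for all large $n$ and all $a$ and $u$, its probability is at least $1-e^{-c\rho u}$.

Under Assumption B, a subset of a model has a *closure*, the smallest model containing it. Every model $a$ is the closure of some minimal set $G$. By minimality, the closure of $G'\subset G$ meets $G$ exactly in $G'$. So distinct subsets of $G$ have distinct closures, and

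$$2^{|G|}\le\nu(a).\tag{C.1}$$

We also use the fact that, for $0<x\le1$, a set of size $N$ has at most $x^{-j}e^{xN}$ subsets of size at most $j$.

**LEMMA C.1.** *Suppose Assumptions A and B hold and $\log\nu(m)=o(\rho s(m))$. Fix $0<\delta<1$, and let $\max(1,\delta\rho)s\le g\le\lambda s$, where $\lambda=O(\rho)$. Suppose it is likely that, for all $m\supset a$ with $s(m)\le u$,*

$$\xi(m\setminus a)+\delta\{\|\varepsilon_{m\setminus a}\|^2+\rho|m\setminus a|\}\le g(m)-g(a)+\eta\rho u.\tag{C.2}$$

*Let $S$ be a random variable such that, for each $\eta>0$,*

$$E(|S-1|-\eta)_+=O(L^*/n).\tag{C.3}$$

*If $\hat m$ minimizes $RSS(m)+S\{|m|+g(m)\}$, then $E\{d(\hat m)-\lambda L^*\}_+=o(\rho L^*)$.*

Condition (C.3) holds when $nS$ is a nonrandom factor $1+o(1)$ times a chi-squared variable with $n-o(n)$ degrees of freedom and noncentrality at most $L^*$. Indeed, the square root of that variable is within $(L^*)^{1/2}$ of the square root of a central one, whose variance is at most $2n$. In particular (C.3) holds for $S=\hat\sigma^2$.

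**Proof.** Fix a small $\eta$. Constants $C$ depend only on $\delta$ and $\sup\lambda/\rho$.

Let $T=m^*\cup\{i\le K_n:\mu_i^2>\eta^2\}$, so that $|T|\le L^*/\eta^2$. The *skeleton* of $m$ is the closure of $m\cap T$. It is contained in $m$. The model $m^*$ is its own skeleton, and $s(m^*)\le L^*$.

Let $u\ge L^*$. By (C.1), a skeleton $a$ with $s(a)\le u$ is the closure of $o(\rho u)$ elements of $T$. So there are $e^{o(\rho u)}$ such skeletons. By a union bound, with probability at least $1-e^{-c\rho u}$ all of them satisfy (C.2) and

$$|\xi(a)|\le\eta\rho u,\qquad\Big|\sum_{i\notin a}\mu_i\varepsilon_i\Big|\le\eta\{\theta(a)+\rho u\}.\tag{C.4}$$

Fix $x\ge L^*$ and suppose that this holds for all $u=2^jx$, $j\ge0$. The probability of this is at least $1-2e^{-c\rho x}$.

Let $a$ be the skeleton of $\hat m$, put $F=\hat m\setminus a$, and take the least $u=2^jx\ge s(\hat m)$. Let $V=\rho K_n(|S-1|-\eta)_+$. By (C.3) and Assumption A, $EV=o(\rho L^*)$. Write $\Delta$ for any quantity bounded in absolute value by

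$$C\eta\{\rho x+\rho s(\hat m)+\theta(a)\}+CV.$$

Define $\Lambda(m)=\theta(m)+g(m)$ and

$$\Psi(m)=RSS(m)-\|\varepsilon\|^2+|m|+g(m)=\Lambda(m)+2\sum_{i\notin m}\mu_i\varepsilon_i-\xi(m).$$

By (C.4), $\Psi(a)=\Lambda(a)+\Delta$ and $\Psi(m^*)=\Lambda(m^*)+\Delta$.

Since $F$ is disjoint from $T$, $\|\mu_F\|^2\le\eta^2u$. By (C.2), $\|\varepsilon_F\|^2\le C\rho u$. Hence $\|Z_F\|^2=\|\varepsilon_F\|^2+\Delta$, and (C.2) gives

$$\Psi(\hat m)\ge\Psi(a)+\delta(\|\varepsilon_F\|^2+\rho|F|)+\Delta .$$

Because $s\le2K_n$, the definition of $\hat m$ gives $\Psi(\hat m)\le\min\{\Psi(a),\Psi(m^*)\}+\Delta$. Therefore

$$\|\varepsilon_F\|^2+\rho|F|\le\Delta,\qquad\Lambda(a)\le\Lambda(m^*)+\Delta .$$

These two inequalities imply $\theta(a)+\delta\rho s(\hat m)\le C\rho x+\Delta$. For small $\eta$ it follows that $|\Delta|\le C\eta\rho x+CV$.

Finally, $g\ge s$ and $\theta(m^*)\ge r_n$, so

$$d(\hat m)\le\theta(a)+|a|+\Delta\le\Lambda(m^*)-r_n+\Delta\le\lambda L^*+C\eta\rho x+CV .$$

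Integrating the tail bound over $x\ge L^*$ gives $E\{d(\hat m)-\lambda L^*\}_+\le\{C\eta+o(1)\}\rho L^*$. Since $\eta$ is arbitrary, the lemma follows. ■

## APPENDIX D

Here $\rho=\rho_n$, and $h$ and $g$ are given by (3) with $\delta$ fixed.

**LEMMA D.1.** *Suppose Assumptions A, B, and C hold. Then $(1+\delta\rho)s\le g\le(1+5\delta)\rho s$ for large $n$, and (C.2) is likely.*

**Proof.** Put

$$X_a=\max_{m\supset a}\{\xi(m\setminus a)-(1+\delta)\rho s(m)\},$$

so that $h(a)=-EX_a$. We may suppose $\eta\le\delta/2$.

For each $k$, the maximum of $\|\varepsilon_{m\setminus a}\|$ over $m\supset a$ with $|m\setminus a|=k$ is 1-Lipschitz and has mean at most $W(a,k)^{1/2}$. By (2), Gaussian concentration, and summation over $k$, it is likely that

$$\xi(m\setminus a)\le\rho s(m)-s(a)+\eta\rho\{u+s(m)\}\qquad\text{for all }m\supset a.\tag{D.1}$$

On this event $X_a\le-s(a)+\eta\rho u$. We always have $X_a\ge-(1+\delta)\rho s(a)$. Integration over $u$ gives

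$$s(a)-o(\rho s(a))\le h(a)\le(1+\delta)\rho s(a),$$

and the bounds on $g$ follow.

The set defined by (D.1) is convex. On it the maximum defining $X_a$ is attained with $s(m)\le6u/\delta$, so $X_a$ is Lipschitz there with constant $C(\rho u)^{1/2}$. Apply Gaussian concentration to a Lipschitz extension. This shows that $X_a$ is likely to be within $\eta\rho u$ of its median. By integration over $u$, the mean and median differ by $o(\rho s(a))$. Hence it is likely that

$$|X_a+h(a)|\le\eta\rho u/2.\tag{D.2}$$

Let $\mathcal E$ be the event that some $m\supset a$ with $s(m)\le u$ satisfies

$$\xi(m\setminus a)>h(m)-h(a)+\eta\rho u .$$

Let $U$ be the first such $m$ on $\mathcal E$, and let $U=a$ otherwise. Form $\varepsilon'$ by keeping $\varepsilon$ on $U$ and using independent noise $\zeta$ elsewhere. Then

$$X_a(\varepsilon')\ge\xi(U\setminus a)+X_U(\zeta).$$

Given $\varepsilon\in\mathcal E$, (D.2) applied to $U$ shows that the right-hand side exceeds $-h(a)+\eta\rho u/2$ with probability at least $1/2$.

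The possible values of $U$ have $e^{o(\rho u)}$ traces, by Assumptions B and C. So Lemma A.1 and the Cauchy–Schwarz inequality give

$$\tfrac12P(\mathcal E)\le\big[e^{o(\rho u)}P\{X_a(\varepsilon)>-h(a)+\eta\rho u/2\}\big]^{1/2}.$$

By (D.2), the complement of $\mathcal E$ is likely. On that complement, writing $F=m\setminus a$,

$$g(m)-g(a)\ge(1+\delta)\xi(F)+2\delta\rho|F|-2\eta\rho u\ge\xi(F)+\delta(\|\varepsilon_F\|^2+\rho|F|)-2\eta\rho u .$$

This is (C.2) with $2\eta$ in place of $\eta$. ■

## APPENDIX E

**LEMMA E.1.** *Suppose Assumptions A and B hold and $\kappa<\infty$. Then $\log\nu(m)=o(s(m))$ and $\min_md(m)\ge\{1-o_p(1)\}L^*$.*

**Proof.** Fix $\kappa'>\kappa$ and put $u=s(m)$. Each submodel of $m$ is the closure of a minimal set $G\subset m$. For the first assertion it suffices to show that $|G|=o(u)$.

Suppose instead that $|G|\ge\alpha u$ along a subsequence, with $\alpha>0$. Fix an integer $J$ and put $j=\lfloor|G|/(2J)\rfloor$. Draw $J$ successive random batches of $j$ elements of $G$, without replacement. As the batches are added, the closure grows by at most $u$ in total. So for some batch, and some values of the earlier batches, the conditional mean growth is at most $u/J$.

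There are at least $\binom{Jj}{j}\ge J^j$ choices of this batch, and they give distinct closures. At least half of them give growth at most $2u/J$. By (4),

$$j\log J\le2\kappa'u/J+o(u).$$

Thus $\alpha\log J\le4\kappa'$, which is false for large $J$.

For the second assertion use the skeletons of Appendix C, with $\rho=1$. Choose $c_1\in(0,1)$ with $I(c_1-1)>\kappa'$. By (1) and (4), it is likely that $\|\varepsilon_{m\setminus a}\|^2\ge c_1|m\setminus a|-\eta u$ for all $m\supset a$. With probability tending to one, this and (C.4) hold for all $u=2^jL^*$ and all skeletons with $s(a)\le u$.

Let $m$ have skeleton $a$, and put $F=m\setminus a$. We may take $u\le2\{L(a)+|F|\}$. For small $\eta$,

$$d(m)\ge L(a)+(c_1-\eta^2)|F|-2\eta u\ge(1-4\eta)L^* .\qquad\blacksquare$$

## APPENDIX F

The last lemma does not need Assumption B.

**LEMMA F.1.** *Suppose Assumption A holds and $\kappa>I(1)$. Then no rule satisfies $d(\hat m)\le\{1+o_p(1)\}L^*$ uniformly over $\mathcal C_n$.*

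**Proof.** There is an $\eta\in(0,1]$ such that, along a subsequence, some $a$ and $k$ satisfy

$$\log M(a,k)\ge kI(1)+\eta u,\qquad u=s(a)+k.$$

Retain a family $\mathcal F$ of the corresponding sets $m\setminus a$ with $kI(1)+\eta u\le\log|\mathcal F|\le2u$.

List each $F\in\mathcal F$ as $i_1<\cdots<i_k$. Rank the possible successors of $(i_1,\ldots,i_{t-1})$ in decreasing order of the number of members of $\mathcal F$ that continue with them. Let $j_t$ be the rank of $i_t$. Step $t$ divides the number of remaining members by at least $j_t$, so $\prod_tj_t\le|\mathcal F|$. Put

$$\tau_{i_t}=1+\frac{\eta}{12}(1+\log j_t),\qquad\text{so that}\qquad\sum_{i\in F}(\tau_i-1)\le\eta u/4 .$$

Draw $F$ uniformly. Then draw independent $\mu_i\sim N(0,\tau_i)$ on $F$ and $\mu_i\sim N(0,1)$ on $a$. Set $\mu_{K_n+1}=r_n^{1/2}$ and all other $\mu_i=0$. For $m_1=a\cup F$ we have $L^*\le L(m_1)=u$ and $d(m_1)=u+o_p(u)$. A rule with the stated property would therefore satisfy $d(\hat m)-d(m_1)\le o_p(u)$.

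Given $F$, the variables $G_i=Z_i/(1+\tau_i)^{1/2}$, $i\in F$, are independent standard normal. Given $F$, $Z$, and $\hat m$, the difference $d(\hat m)-d(m_1)$ has mean

$$R=\sum_{i\in F\setminus\hat m}(\tau_i-1)G_i^2+\sum_{i\in\hat m\setminus m_1}Z_i^2\ \ge 0$$

and variance at most $4\|Z_{m_1}\|^2=O_p(u)$. Hence $R=o_p(u)$.

Let $\hat F=\{i\in\hat m\setminus a:|Z_i|>\alpha_n\}$, where $\alpha_n\to0$ slowly. Then $|\hat F\setminus F|\le R/\alpha_n^2=o_p(u)$ and

$$\sum_{i\in F\setminus\hat F}(\tau_i-1)\le R/\alpha_n^2+\sum_{i\in F}(\tau_i-1)1\{|G_i|\le\alpha_n\}=o_p(u).$$

So for some $\omega=\omega_n\to0$, with probability tending to one, $F$ belongs to the data-dependent list

$$\mathcal L=\Big\{F\in\mathcal F:\ |\hat F\setminus F|\le\omega u,\ \sum_{t:\,i_t\notin\hat F}(1+\log j_t)\le\omega u\Big\}.$$

If $\mathcal L$ is nonempty then $|\hat F|\le2u$. A member of $\mathcal L$ can be reconstructed, one element at a time, from three items: the set $\hat F\setminus F$, the positions $t$ with $i_t\notin\hat F$, and the ranks at those positions. The first two items have $e^{o(u)}$ possible values. The third has at most $e^{2\omega u}(\sum_jj^{-2})^{\omega u}$. Thus $|\mathcal L|\le e^{o(u)}$ for every data vector.

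Let $P_0$ be the law of the data when the signal on $F$ is removed. It does not depend on $F$. Given $F$, the log likelihood ratio of the data with respect to $P_0$ is

$$\tfrac12\sum_{i\in F}\{\tau_iG_i^2-\log(1+\tau_i)\}\le kI(1)+o_p(u)+\tfrac12\sum_{i\in F}(\tau_i-1)G_i^2 .$$

By Markov's inequality, this is at most $kI(1)+\eta u/2$ with probability at least $1/2-o(1)$. A change of measure on that event gives

$$\tfrac12-o(1)\le|\mathcal F|^{-1}e^{kI(1)+\eta u/2}E_0|\mathcal L|\le e^{-\eta u/2+o(u)},$$

which is a contradiction. ■
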